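# Tight Worst-Case Exponents for Index-Prioritized Random Access with Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider up to $N$ weighted terminals with Bernoulli or periodic packet arrivals on a reliable collision channel. Each slot opens with at most $L$ contention mini-slots. Under Index-Prioritized Random Access (IPRA), a terminal attempts in each mini-slot with a probability given by a common nondecreasing function of its Whittle's index. We determine, up to polylogarithmic factors, the worst-case ratio between the Age of Information (AoI) of IPRA and the centralized optimum when this function is optimally tuned to the network. The ratio is the least $R\ge 2$ with $\prod_{k\ge1}\max\{1,N/R^{2^k-1}\}\le L$. Hence every polynomial contention length leaves a polynomial ratio. A constant ratio requires, and is attained with, $L=N^{\log_2\log_2N\pm O(1)}$ mini-slots and $\log_2\log_2N\pm O(1)$ probability levels. The single-threshold function proposed for IPRA has worst-case ratio $\Omega(N^{1/3})$ for every $L$. These lower bounds use unequal weights and synchronized periodic arrivals. With Bernoulli arrivals only, the worst-case ratio is $1+N/L$ up to polylogarithmic factors. Finally, if attempt probabilities may double after each idle mini-slot, then $O(\log N\log\log N)$ mini-slots give a constant ratio.

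## I. Introduction

A machine-type uplink may carry very different kinds of status data. A control loop needs an update every few slots, while thousands of meters report rarely but on the same clock. Weighted Age of Information (AoI) [2], [3] puts these requirements on one scale. Central scheduling is costly when terminals are numerous, so one would like a random access rule that each terminal can run from its own state.

Sun, Jiang, Krishnamachari, Zhou and Niu [1] proposed such a rule. They derived closed-form Whittle's indices for Bernoulli and periodic arrivals. In their scheme, IPRA, one public mapping turns each terminal's index into an attempt probability. They adopted a single-threshold mapping and left the best choice open. In their simulations, which use identical arrival rates, IPRA approaches the centralized index policy as packets become long compared with a contention mini-slot.

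This paper determines how much a better nondecreasing mapping can achieve over all weights and both arrival models of [1]. We allow $L$ contention mini-slots per packet and compare with the centralized optimum. The results answer three questions.

1) *What does the best mapping achieve with a given contention length?* For $L=\lceil N^\alpha\rceil$ with fixed $\alpha\ge0$, its worst-case ratio is $N^{e(\alpha)}$ up to polylogarithmic factors, where
$$e(\alpha)=\max_{k\ge1}\frac{k-\alpha}{2^{k+1}-k-2}.\tag{1}$$
This exponent is positive for every $\alpha$. The lower bound holds even if the mapping is chosen with full knowledge of the network.

2) *What does a constant worst-case ratio require?* It requires $\log\log N-O(1)$ probability levels and $N^{\log\log N-O(1)}$ mini-slots, and both bounds are tight. A single threshold loses a factor $\Omega(N^{1/3})$ however large $L$ is. A modified scheme, in which probabilities double during the contention period, needs only $O(\log N\log\log N)$ mini-slots.

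3) *Does the arrival pattern matter?* The lower bounds above use synchronized periodic arrivals. With Bernoulli arrivals only, the exponent is $\max\{1-\alpha,0\}$. The two exponents agree exactly when $\alpha\le2/3$.

Section II gives the model. Section III presents the general tradeoff, and Section IV treats Bernoulli arrivals. Section V evaluates the exponents, and Section VI concludes. The proofs are in the appendices.

### A. Related Work

Constant-factor guarantees are known for centralized AoI scheduling with active sources [3] and with Bernoulli arrivals [4]. We use the standard lower bounds on the optimum from this line of work. Random access with terminal-specific parameters is optimized in [5], [6]. Threshold rules are analyzed in [7]–[9]. Lower bounds on the AoI of random access that rest on throughput limits appear in [7], [8], [10]. They show losses of a constant factor.

The closest guarantee to ours is for Fresh-CSMA [11, Theorem 2]. It is within a factor of two of the optimum for active sources, integer weights and idealized continuous timers. The timer rates are $\beta^{\omega h^2}$, where $\omega$ is the weight, $h$ is the AoI and $\beta$ grows with $N$. The rates thus have unbounded range. Our results determine what range a memoryless index rule needs. The discrete version in [11] takes logarithms of the timers, so it is outside the scope of our lower bounds.

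Several ideas used below have precedents. Quantized priorities were studied for real-time buses in [12]. Doubly exponential grids, with a similar $\log\log$ count, occur in batched bandits [13]. Attempt probabilities that increase across mini-slots are due to earlier work such as [14]. Congestion collapse of ALOHA-type systems is classical [15]. We know of no earlier superconstant lower bound on the approximation ratio of optimally tuned IPRA, and of no worst-case upper bound for it.

**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $N$, $L$ | Bound on the number of terminals; mini-slots per slot |
| $\omega_n$, $\tau_n$ | Weight and mean interarrival time of terminal $n$ |
| $a_n$, $d_n$, $h_n$ | Packet age, possible AoI reduction, and AoI $a_n+d_n$ |
| $I_n$, $q_n=\varphi(I_n)$ | Index and attempt probability |
| $J$, $J^*$ | Weighted AoI and its centralized optimum |

Throughout, $N\ge3$ and $\log=\log_2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

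## II. System Model and Problem Formulation

### A. Status Update Process

A *network* has at most $N$ terminals. Terminal $n$ has weight $\omega_n>0$ and mean interarrival time $\tau_n\ge1$. Its arrivals are either independent Bernoulli with rate $1/\tau_n$, or periodic with integer period $\tau_n$ and arbitrary phase. It stores only its newest packet.

As in [1], the state at decision time is $(a_n,d_n)$. At most one terminal is served per slot, and $u_n(t)$ indicates that terminal $n$ is served. Service resets $d_n$ to zero. The state $(a,d)$ then moves to $(1,a+d)$ if a packet arrives, and to $(a+1,d)$ otherwise. Initially $d_n=0$ and $1\le a_n\le\tau_n$. Write
$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E X(t),\qquad J=\Big\langle\sum_n\omega_n\big(a_n+d_n(1-u_n)\big)\Big\rangle .$$
Let $J^*$ be the infimum of $J$ over causal centralized policies.

### B. Index-Prioritized Random Access

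The index of [1, Theorem 3] for Bernoulli arrivals is
$$I_{\mathsf b}=\begin{cases}\omega\left(\frac12x^2+(\tau-\frac12)x\right),&x>a,\\ \omega d\tau,&x\le a,\end{cases}\qquad x=\frac{d\tau+a(a-1)/2}{\tau+a-1}.$$
The index of [1, Corollary 1] for periodic arrivals, with the weight included, is
$$I_{\mathsf p}=\omega\tau^2(\lfloor\chi\rfloor+1)(\chi-\lfloor\chi/2\rfloor),\qquad \chi=\frac d\tau\Big(1-\frac{a-1}\tau\Big).$$
Our results also hold if $\lfloor\chi/2\rfloor$ is read as $\lfloor\chi\rfloor/2$, which makes the two indices agree at $\tau=1$.

A *mapping* is a nondecreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=0$. Its *levels* are its distinct positive values. The single-threshold mapping of [1] has one level.

> **Algorithm 1: IPRA with mapping $\varphi$**
>
> Each slot opens with up to $L$ mini-slots. In each mini-slot, terminal $n$ attempts independently with probability $q_n=\varphi(I_n)$.
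>
> The first mini-slot with an attempt ends the contention. A lone attempter is served. After a collision, or after $L$ idle mini-slots, nobody is served in this slot.

The contention time is not charged to the AoI. In [1], contention is not truncated but takes real time, and $L$ corresponds to the packet length in mini-slots. Remark 3 in Appendix B extends Theorem 1 to that timing. Our other results are proved for Algorithm 1 or its variant in Section III-D.

We study the worst-case ratio of the best mapping,
$$\rho(N,L)=\sup_{\text{networks}}\ \inf_{\varphi}\ J/J^* .$$
Let $\rho_{\mathsf b}(N,L)$ be the same quantity for networks with Bernoulli arrivals only.

## III. Limits of the Public Mapping

For $R\ge2$, define
$$R_k=R^{2^k-1},\qquad \Pi(N,R)=\prod_{k\ge1}\max\Big\{1,\frac N{R_k}\Big\}.$$
For $R\le N$, let $K(N,R)$ be the largest $k$ with $R_k\le N$.

### A. Lower Bound

**Theorem 1.** *Let $2\le R\le N$ and $c_0=2^{-18}$. There is a network with synchronized periodic arrivals and the following property. For every $L$, if a mapping achieves $J\le c_0RJ^*$, then it has at least $K(N,R)$ levels and*
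$$L\ln N\ge\Pi(N,R).$$

*Proof:* See Appendix B. ∎

**Remark 1.** The network has one important terminal, whose index is about the square of its AoI, and several large classes of light terminals. A class with index about $R_k^2$ can occupy a fraction $R_k^{-2}$ of the time while adding little to $J^*$. To achieve ratio $R$, the important terminal must get through these bursts within $RR_k^2=R_{k+1}$ slots. Its attempt probability at that age must therefore exceed that of each light terminal by a factor of about $N/R_{k+1}$. Because the mapping is public, the next class receives this larger probability too. The factors multiply, and collisions limit the final probability. □

### B. A Matching Mapping

Our mappings depend on the network only through
$$M=\max\Big\{\Big(\sum_n\sqrt{\omega_n}\Big)^2,\ \sum_n\omega_n\tau_n\Big\}.\tag{2}$$

**Theorem 2.** *Let $2\le R\le N$ and $L\ge\Pi(N,R)$. For every network there is a mapping with $J\le CR(\log N)^2J^*$.*

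*Proof:* The mapping rises by the factors $N/R_k$ along continuous ramps. We show that the contention it produces is essentially no worse than the bursts of Remark 1. See Appendices C and D. ∎

**Corollary 1.** *Let $R^*$ be the least $R\ge2$ with $\Pi(N,R)\le L$. For all $N\ge 3$ and $L\ge1$,*
$$\boxed{\ \frac{cR^*}{\log N}\le\rho(N,L)\le CR^*(\log N)^2 .\ }$$
*In particular, $\rho(N,\lceil N^\alpha\rceil)=N^{e(\alpha)+o(1)}$ for each fixed $\alpha\ge0$, with $e$ given by (1).*

*Proof:* Since $R^*\le N$, Theorem 2 gives the upper bound. Put $R=2\rho(N,L)/c_0$. If $R>N$, then $R^*<R$. Otherwise Theorem 1 gives $\Pi(N,R)\le L\ln N$. Multiplying $R$ by $\ln N$ either makes $\Pi=1$ or divides its first factor by $\ln N$. Hence $R^*\le R\ln N$. Finally,
$$\Pi(N,R)=\max_{k\ge0}N^kR^{-(2^{k+1}-k-2)},\tag{3}$$
and solving $\Pi\le L$ for $R$ gives (1). ∎

### C. Few Levels and Constant Ratios

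**Theorem 3.** *Let $K\ge1$ be an integer and $L\ge N^K$. For every network there is a mapping with $K$ levels and $J\le C(N\ln N)^{2^{-K}}J^*$.*

*Proof:* See Appendix E. ∎

**Corollary 2.**

1. *For every $L$, optimally tuned mappings with at most $K$ levels have worst-case ratio at least $cN^{1/(2^{K+1}-1)}$. For a single threshold this is $cN^{1/3}$.*
2. *A worst-case ratio of at most a constant $A$ requires $\log\log N-O_A(1)$ levels and $L\ge N^{\log\log N-O_A(1)}$. Conversely, $K=\lceil\log\log N\rceil$ levels and $L=N^K$ give an absolute constant ratio.*

*Proof:* For part 1, apply Theorem 1 with $R=N^{1/(2^{K+1}-1)}$. The claim is trivial if $R<2$. For part 2, take $R=2A/c_0$ and assume $N\ge R$. Then $K(N,R)>\log\log N-\log\log R-1$. Choosing $k=\lfloor\log\log N\rfloor$ in (3) gives $\Pi(N,R)\ge N^{k-2\log R}$. The converse is Theorem 3. ∎

### D. Doubling the Attempt Probability

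The superpolynomial length comes from using the same probability in every mini-slot. Consider the variant in which terminal $n$ attempts in mini-slot $j=0,1,\dots$ with probability $\min\{1,2^j\varphi(I_n)/8\}$. This rule is still public and uses only the index.

**Corollary 3.** *With $O(\log N\log\log N)$ mini-slots and a suitable mapping, this variant achieves $J\le CJ^*$ on every network.*

*Proof:* See Appendix E. ∎

**Remark 2.** One can also avoid the lower bounds by giving up the public mapping, as in [5]. Take $L=1$ and let terminal $n$ always attempt with probability $\frac12\sqrt{\omega_n/M}$. Its successes are independent of its arrivals and have probability at least $\frac14\sqrt{\omega_n/M}$. Its average AoI is then at most $\tau_n+4\sqrt{M/\omega_n}$. By (8) below, $J\le5M\le10J^*$. The losses in Theorem 1 therefore come from making the attempt probability a monotone function of the index alone. □

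## IV. Bernoulli Arrivals

**Theorem 4.** *For all $N\ge3$ and $L\ge1$,*
$$c\Big(1+\frac{N}{L\log N}\Big)\le\rho_{\mathsf b}(N,L)\le C\Big(1+\frac NL\Big)(\log N)^4 .$$

*Proof:* See Appendix F. ∎

Thus $L=N$ gives a polylogarithmic ratio for Bernoulli arrivals, but $N^{1/4+o(1)}$ once periodic arrivals are allowed. The lower bound of Theorem 4 uses unequal weights and a congestion collapse that may take a very long time to begin. The losses in Theorem 1 recur in every period.

## V. Numerical Results

Table II evaluates the proved exponents. No simulation is involved. The constants in the theorems are not optimized, so the table describes growth in $N$ and not performance at a given size. It does not conflict with the simulations of [1], which use identical arrival rates.

**Table II. Exponent of $N$ in the worst-case ratio for $L=\lceil N^\alpha\rceil$**

| $\alpha$ | 0 | 1/2 | 2/3 | 1 | 2 | 3 |
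|---|---|---|---|---|---|---|
| Best mapping (exact) | 1 | 1/2 | 1/3 | 1/4 | 1/11 | 1/26 |
| Best mapping, Bernoulli only (exact) | 1 | 1/2 | 1/3 | 0 | 0 | 0 |
| Single threshold (lower bound) | 1 | 1/2 | 1/3 | 1/3 | 1/3 | 1/3 |

## VI. Concluding Remarks

We have determined the worst-case AoI ratio of IPRA with the best nondecreasing mapping, up to polylogarithmic factors, for every contention length. If synchronized periodic arrivals are allowed, no polynomial length gives a constant ratio. Doubling the probabilities during contention removes this obstacle.

Some gaps remain. For a single threshold and $L\ge N$, we only place the worst-case ratio between $\Omega(N^{1/3})$ and $O(\sqrt{N\log N})$. The logarithmic factors are not settled. Nonmonotone mappings and unreliable channels are not covered.

## Appendix A. Preliminary Lemmas

**Lemma 1.** *Both indices vanish at $d=0$ and satisfy*
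$$d\Big(1-\frac{a-1}{\tau}\Big)\le\sqrt{2I/\omega}\le d+2\tau.\tag{4}$$
*Moreover, $I_{\mathsf b}\ge\omega d\tau$, and $I_{\mathsf b}$ is nonincreasing in $a$ for fixed $d$.*

*Proof:* The claim at $d=0$ is immediate. Under either reading of the floor, $\chi^2/2\le I_{\mathsf p}/(\omega\tau^2)\le(\chi+2)^2/2$. This gives (4) for $I_{\mathsf p}$.

For $I_{\mathsf b}$, let $d'$ be the left side of (4), and note that $x\ge d'$. If $x>a$, then $d>a$, which implies $x\le d$, and (4) follows. If $x\le a$, the upper bound is clear. If in addition $d'>0$, then $d'\le a\le2\tau$, so $d'^2\le2d\tau$.

For $x>a$, direct substitution gives $I_{\mathsf b}/\omega-d\tau=\frac12(x-a)(x-a+1)\ge0$. Finally, $x(a+1)$ is a weighted average of $x(a)$ and $a$. So $x$ decreases within the first branch, and the second branch is never left as $a$ grows. ∎

**Lemma 2.** *Let $s_n$ be the probability that terminal $n$ is served in a slot, given the past and the current state. Put $\Lambda=1/L+\sum_jq_j$.*

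1. *We have $s_n\le Lq_n$ and $s_n\sum_{j\ne n}q_j\le q_n$.*
2. *If $2m$ terminals have $q_j\ge p$, then $\sum_ns_n\le2e^{-mp}$.*
3. *If all $q_j\le1/(2N)$, then $s_n\ge q_n/(2\Lambda)$.*

*Proof:* For part 1, let $G'=\sum_{j\ne n}q_j$. Then $s_n\le q_n\sum_{i=1}^Le^{-iG'}$, which gives both bounds.

For part 2, split the $2m$ terminals into halves. A mini-slot has an attempt from each half with probability at least $1-2e^{-mp}$. Conditioning on at least one attempt only increases this probability.

For part 3, let $G=\sum_jq_j\le1/2$. Then $s_n\ge\frac12q_n\sum_{i=0}^{L-1}(1-G)^i$. The sum is at least $1/\Lambda$, because $(1-G)^L\le1/(1+LG)$. ∎

## Appendix B. Proof for Theorem 1

Since $J\ge J^*$, we may assume $R\ge128$. Write $K=K(N,R)$. Let $r$ and $\bar N$ be the largest powers of two not exceeding $R/32$ and $N$, respectively. For $1\le k\le K$, put
$$\theta_k=2^{-k}r^{2^k-1},\qquad N_k=2^{-k}\bar N,\qquad T_k=\bar N\theta_k^2 .$$
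These are powers of two, with $\theta_k\ge2$, $T_k\le N^3$ and
$$\frac{N_k}{\theta_k}\ge\frac{16N}{R_k}\ge16,\qquad \frac{\theta_{k+1}}{\theta_k^2}=2^{k-1}r\quad(k<K).\tag{5}$$

**The network.** Terminal $0$ has weight $1$ and period $1$. Class $k$ has $N_k$ terminals with period $T_k$ and weight $(6\theta_k/T_k)^2$. All terminals start with $a=1$. There are at most $\bar N$ of them.

A scheduler can serve terminal $0$ in odd slots, and class $k$ by round robin in the slots congruent to $2^k$ modulo $2^{k+1}$. A class-$k$ terminal then has AoI at most $T_k+2\bar N\le2T_k$, so the class costs at most $72\cdot2^{-k}$. Hence $J^*\le74$.

For terminal $0$, $d_0(t)$ is the time since its last service, and $d_0(t+1)$ is its cost in slot $t$. Since $R<64r$, the hypothesis $J\le c_0RJ^*$ gives
$$\langle d_0\rangle<r/32.\tag{6}$$

Put $p_k=\varphi(9\theta_k^2/2)$. Monotonicity and (4) give two facts.

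- Terminal $0$ has $q_0\le p_k$ whenever $d_0\le\theta_k$.
- In the first half of a period of class $k$, each terminal of that class not yet served in the period has $d\ge T_k$, and hence $q\ge p_k$.

Here and below we ignore the first period of each class.

**Lemma 3.** *Suppose that disjoint deterministic windows of $\theta$ slots cover a fraction $f$ of time. Suppose also that, within them, $s_0\le1/(2\theta)$ whenever $d_0\le\theta$. Then $\langle d_0\rangle\ge f\theta/8$.*

*Proof:* With probability at least $1/2$, terminal $0$ receives no service with $d_0\le\theta$ in a given window. It is then served at most once there. So $d_0$ increases along at most two runs of total length $\theta$, and its sum over the window is at least $\theta^2/4$. ∎

**The first level.** If $Lp_1\le1/(2\theta_1)$, then Lemmas 2 and 3 give $\langle d_0\rangle\ge\theta_1/8=r/16$, contrary to (6). By (5), therefore,
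$$N_1p_1>\frac{8N}{LR}.\tag{7}$$

**From level $k$ to level $k+1$.** Let $k<K$ and suppose $p_k>0$. During the first $N_k/2$ slots of a period of class $k$, at least $N_k/2$ of its terminals are unserved. In these slots, Lemma 2 gives $s_0\le2p_{k+1}/(N_kp_k)$ whenever $d_0\le\theta_{k+1}$. By (5), these slots split into windows of length $\theta_{k+1}$. If the bound on $s_0$ were at most $1/(2\theta_{k+1})$, Lemma 3 would give
$$\langle d_0\rangle\ge\frac{N_k}{2T_k}\cdot\frac{\theta_{k+1}}8=\frac r{32}.$$
This contradicts (6). Thus
$$p_{k+1}>\frac{N_{k+1}}{2\theta_{k+1}}\,p_k\ge\frac{8N}{R_{k+1}}\,p_k .$$
It follows that $0<p_1<\dots<p_K$, which proves the claim on levels. Together with (7) and $N_{k+1}=N_k/2$, it also gives $N_Kp_K>8\Pi(N,R)/L$.

**The last level.** Suppose $N_Kp_K\ge2\ln(2T_K)$, and consider the first half of a period of class $K$. Until somebody is served, Lemma 2 bounds the probability of a service by $1/T_K$ per slot. With probability at least $1/2$, nobody is served in that half. Then $\langle d_0\rangle\ge T_K/16\ge r/32$, again contradicting (6). Hence
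$$8\Pi(N,R)/L<N_Kp_K<2\ln(2N^3)\le8\ln N .\qquad∎$$

**Remark 3 (the timing of [1]).** Suppose that time and indices are measured in mini-slots, contention is not truncated, and a transmission or collision occupies $L$ mini-slots. Keep the weights and the period of terminal $0$, and give class $k$ period $LT_k$. Group time into blocks of $L$ mini-slots. At most one transmission starts in each block.

Let $d_0$ count the blocks since the last successful transmission of terminal $0$ began, and put $p_k=\varphi(9L^2\theta_k^2/2)$. The two facts above still hold. So do parts 1 and 2 of Lemma 2 as we used them, since they need only bounds on the attempt probabilities in each mini-slot. Also $J\ge L(\langle d_0\rangle-1)$ and $J^*=O(L)$. For each $L$, the same proof therefore gives the conclusions of Theorem 1 with a smaller constant $c_0$. □

## Appendix C. Lemmas for the Upper Bounds

We first record the standard bounds on $J^*$ (cf. [3], [4]). The long-run average of $a_n$ is at least $\tau_n/2$. A terminal served $S_n$ times in $T$ slots accumulates AoI at least $T^2/(2(S_n+1))$, and $\sum_n(S_n+1)\le T+N$. The Cauchy–Schwarz inequality then gives $J^*\ge\frac12(\sum_n\sqrt{\omega_n})^2$. With $P_n=\sqrt{M/\omega_n}$, we have
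$$M\le2J^*,\qquad\sum_n\frac1{P_n}\le1,\qquad\sum_n\frac{\tau_n}{P_n^2}\le1.\tag{8}$$

Define the *score* $y_n=\sqrt{2I_n/M}$ and write the mapping as $q_n=\psi(y_n)$. By (4),
$$d_n\Big(1-\frac{a_n-1}{\tau_n}\Big)\le P_ny_n\le d_n+2\tau_n.\tag{9}$$
All our mappings satisfy $\psi\le1/(2N)$, so $\Lambda\le3/2$. The only property of the contention that we use is
$$s_n\ge\frac{q_n}{16\Lambda},\tag{10}$$
which follows from Lemma 2. Define
$$F(x)=\langle\mathbf 1\{\Lambda>x\}\rangle,\qquad\pi_n(z)=\langle\mathbf 1\{h_n\ge z\}\rangle,\qquad\nu_n(y)=\langle u_n\mathbf 1\{y_n\ge y\}\rangle .$$
These are the frequency of heavy contention, the tail of the AoI, and the rate of services at high scores.

**Lemma 4.** *Let $0<\varepsilon\le1/8$, $x,z>0$ and $0\le q\le\psi((1-3\varepsilon)z/P_n)$. Then*
$$\pi_n(z)\le C\Big(e^{-c\varepsilon z/\tau_n}+\frac{F(x)}\varepsilon+e^{-c\varepsilon^2zq/x}\Big).$$
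*The same bound holds with all averages taken over any finite horizon.*

*Proof:* Drop the subscript $n$. We may assume $\varepsilon z\ge8\tau$, since otherwise the first term suffices. Put $W=\lfloor\varepsilon z\rfloor$, and consider the $W$ slots before slot $t$. If $h(t)\ge z$ is possible, this window lies after slot $1$. Let $f=\lceil\varepsilon\tau\rceil\le2\tau$, and call a slot *fresh* if $a\le f$.

We claim that the window has at least $\varepsilon W/24$ fresh slots, except with probability at most $e^{-W/(96\tau)}$. For periodic arrivals this holds surely. For Bernoulli arrivals, the window contains at least $W/(4f)$ disjoint blocks of length $2f$. A block has at least $f$ fresh slots if $a=1$ somewhere in its first half. These events are independent, and each has probability at least $1-e^{-f/\tau}\ge f/(3\tau)$. By the Chernoff bound, at least $W/(24\tau)$ of them occur, except with the stated probability.

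Now suppose $h(t)\ge z$. Since $h$ grows by at most one per slot, each fresh slot of the window has $d\ge z-W-2\tau\ge(1-2\varepsilon)z$. By (9), the attempt probability there is at least $q$. The terminal is not served in such a slot, since that would give $h(t)\le f+W<z$.

So, outside the exceptional event, $h(t)\ge z$ implies one of two events.

- At least $\varepsilon W/48$ slots of the window have $\Lambda>x$. By Markov's inequality, the probability of this, averaged over $t$, is at most $48F(x)/\varepsilon$.
- At least $\varepsilon W/48$ fresh slots of the window have attempt probability at least $q$ and $\Lambda\le x$, and the terminal is served in none of them. Whether a slot has these properties is determined before its contention. By (10), this event has probability at most $\exp(-\varepsilon Wq/(768x))$. ∎

**Lemma 5.** *Let $0<\varepsilon\le1/8$, $x,y>0$ and $0<q\le\psi((1-5\varepsilon)y)$. Then*
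$$\nu_n(y)\le C\Big(\frac{\tau_n}{\varepsilon^2y^2P_n^2}+\frac{F(x)}{\varepsilon^2yP_n}+\frac{x}{\varepsilon^3y^2P_n^2\,q}\Big).\tag{11}$$
*Also, $\sum_n\nu_n(y)\le C/y$ for every $y\ge1$.*

*Proof:* Drop the subscript. A service at a positive score delivers a new packet, so $\nu(y)\le1/\tau$. If $\varepsilon yP<2\tau$, this is at most $4\tau/(\varepsilon yP)^2$.

Otherwise, by (9), a service at score at least $y$ has $d\ge(1-\varepsilon)yP$. It replaces a packet generated at some time $g$ by one generated at $g+d$. Put $z=(1-2\varepsilon)yP$. The interval $[g+z,g+d]$ contains at least $\varepsilon yP$ slots. They precede the service, and $h\ge z$ in all of them. These intervals are disjoint for different services, and only the first can start before slot $1$. In both cases, therefore,
$$\nu(y)\le\frac{4\tau}{(\varepsilon yP)^2}+\frac{\pi(z)}{\varepsilon yP}.$$
Lemma 4 and $e^{-v}\le1/v$ give (11). For the last claim, take $\varepsilon=1/8$ and use $\pi\le1$ and (8). ∎

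**Lemma 6.** *Suppose that $y_n^*\in(0,\infty]$ satisfy $1/L+\sum_n\sup_{y<y_n^*}\psi(y)\le x/2$. Then $F(x)\le32\sum_n\nu_n(y_n^*)$, where $\nu_n(\infty)=0$.*

*Proof:* If $\Lambda>x$, the terminals with $y_n\ge y_n^*$ have total attempt probability at least $\Lambda/2$. By (10), one of them is served with probability at least $1/32$. ∎

**Lemma 7.** *Let $w_1\le\dots\le w_m$ and $x_1,\dots,x_m>0$ satisfy $w_k\ge2^k$, $\ w_k\psi(w_k)\ge x_k\ln w_k$ and $x_m\ge2$. Then*
$$J\le CJ^*\Big(w_1+\sum_{k<m}w_{k+1}F(x_k)\Big).$$

*Proof:* Work over a finite horizon, where the average of $h_n$ equals $\int_0^\infty\pi_n(z)\,dz$. Let $A\ge2$ be a large absolute constant and put $w_{m+1}=\infty$. Use $\pi_n\le1$ below $Aw_1P_n$. On $[Aw_kP_n,Aw_{k+1}P_n)$, use Lemma 4 with $\varepsilon=1/8$, $x=x_k$ and $q=\psi(w_k)$.

The first terms integrate to at most $C\tau_n$ in total. The second term contributes at most $Cw_{k+1}P_nF(x_k)$ for $k<m$, and vanishes for $k=m$. Since $P_n\ge1$, the third contributes at most
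$$C\int_{Aw_k}^\infty e^{-cz\ln w_k/w_k}\,dz\le C/w_k\le C2^{-k}.$$
Letting the horizon grow gives $\langle h_n\rangle\le C\tau_n+CP_n\big(w_1+\sum_{k<m}w_{k+1}F(x_k)\big)$. Multiply by $\omega_n=M/P_n^2$, sum over $n$, and use (8). ∎

## Appendix D. Proof for Theorem 2

Write $K=K(N,R)\le\log N$ and $\varepsilon=1/(10\log N)$. Let $B$ be a large absolute constant. For $1\le k\le K+1$, put
$$x_k=4\prod_{j=k}^K\frac{R_j}N,\qquad p_{k-1}=\frac{x_k}{16N},\qquad b_k=B\varepsilon^{-2}R_k .$$
Then $x_k\ge4/L$, $x_{K+1}=4$, $p_K=1/(4N)$ and $b_{k+1}\ge4b_k$.

Set $\psi(0)=0$ and $\psi=p_0$ on $(0,b_1]$. For $1\le k\le K$, set
$$\psi(y)=p_{k-1}(y/b_k)^{\log(N/R_k)}\qquad(b_k\le y\le2b_k).$$
This ramp ends at $p_k$. Keep $\psi$ constant between ramps and after the last one. Then $\psi$ is continuous on $(0,\infty)$, and its slope on a log-log scale is at most $\log N$. Hence
$$\psi((1-5\varepsilon)y)\ge(1-5\varepsilon)^{\log N}\psi(y)\ge\psi(y)/2.\tag{12}$$

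Fix $k\le K$, and define
$$q_n^*=\frac{x_k}8\Big(\frac1N+\frac1{P_n}\Big),\qquad y_n^*=\inf\{y:\psi(y)\ge q_n^*\},$$
with $\inf\emptyset=\infty$. By (8), $\sum_nq_n^*\le x_k/4$, so Lemma 6 applies with $x=x_k$. Since $q_n^*>p_{k-1}$, we have $y_n^*\ge b_k$. If $y_n^*$ is finite, then by (12) we may use (11) with $y=y_n^*$, $x=x_k$ and $q=x_k/(16P_n)$. Summing with (8) gives
$$F(x_k)\le C_1\Big(\frac1{\varepsilon^3b_k^2}+\frac{F(x_k)}{\varepsilon^2b_k}\Big),$$
where $C_1$ does not depend on $B$. For $B\ge C_1$, the coefficient of $F(x_k)$ on the right is at most $1/2$. Therefore $F(x_k)\le C\varepsilon/R_k^2$.

Apply Lemma 7 with $m=K+1$ and $w_k=2b_k$. For each $k$ we have $w_k\psi(w_k)/x_k\ge B\varepsilon^{-2}/8$. For $k=K+1$ this uses $R_{K+1}>N$. Since $w_k\le2B\varepsilon^{-2}N^3$, the hypotheses hold for large $B$. Using $R_{k+1}=RR_k^2$, we obtain
$$J/J^*\le C\big(\varepsilon^{-2}R+K\varepsilon^{-1}R\big)\le CR(\log N)^2.\qquad∎$$

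## Appendix E. Proofs for Theorem 3 and Corollary 3

**Theorem 3.** Let $v=2(N\ln N)^{2^{-K}}$, and let $B$ be a large absolute constant. For $1\le k\le K+1$, put
$$w_k=B2^kv^{2^{k-1}},\qquad x_k=4N^{k-K-1}.$$
Let $\psi=0$ below $w_1$, and $\psi=x_k/8$ on $[w_k,w_{k+1})$ for $k<K$. From $w_K$ on, let $\psi=x_K/8=1/(2N)$. This mapping has $K$ levels.

Write $F_k=F(x_k)$ and $F_0=1$. Since $L\ge N^K$, Lemma 6 applies for each $k\le K$ with $x=x_k$ and all $y_n^*=w_k$. For $k=1$, use the last claim of Lemma 5. For $k\ge2$, we have $3w_k/8\ge w_{k-1}$, so we may use (11) with $\varepsilon=1/8$, $x=x_{k-1}$ and $q=x_{k-1}/8$. In both cases,
$$F_k\le C_2\big(F_{k-1}/w_k+1/w_k^2\big),$$
where $C_2$ does not depend on $B$.

Put $\gamma_k=w_{k+1}F_k$, so that $\gamma_0=w_1$. We have $w_{k+1}/w_k^2=2^{1-k}/B$. For $B\ge4C_2$, it follows that $\gamma_k\le2^{-k-1}(\gamma_{k-1}+1)$. By induction, $\gamma_k\le2^{-k}w_1$.

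For large $B$, we have $w_k\ge8\ln w_k$ for all $k$. Also $w_{K+1}\ge BN\ln N$, so $w_{K+1}\ge8N\ln w_{K+1}$. Lemma 7 with $m=K+1$ gives $J\le Cw_1J^*$, as claimed. ∎

**Corollary 3.** Use the mapping above with $K=\lceil\log\log N\rceil$, and define $\Lambda=N^{-K}+\sum_nq_n$. It suffices to verify (10), since the proof of Theorem 3 then applies with $N^K$ in place of $L$.

Let $j\ge0$ be the integer with $1/\Lambda<2^j\le2/\Lambda$. Then $j\le1+K\log N$, so $\lfloor K\log N\rfloor+2$ mini-slots include mini-slot $j$. The attempt probabilities of all terminals in mini-slots $0,\dots,j$ sum to at most $2^{j+1}\Lambda/8\le1/2$. Hence terminal $n$ makes the first and only attempt, in mini-slot $j$, with probability at least $2^jq_n/16\ge q_n/(16\Lambda)$. ∎

## Appendix F. Proof for Theorem 4

### A. Lower Bound

Let $R=N/(50L\ln N)$. We may assume $R\ge128$, since $\rho_{\mathsf b}\ge1$. Take terminal $0$ and class $1$ from Appendix B, now with Bernoulli arrivals of rates $1$ and $1/\tau$, where $\tau=T_1\le N^3$. The same schedule gives $J^*\le74$.

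Suppose that a mapping has $J\le c_0RJ^*$. Then (6) and (7) hold as before, so $N_1p_1>400\ln N$. We derive a contradiction to (6).

Call a class-1 terminal *active* if $d\ge\tau$. It stays active until it is served. Since $I_{\mathsf b}\ge\omega d\tau$, it attempts with probability at least $p_1$. Call a slot *congested* if at least $N_1/2$ terminals are active, and *full* if all $N_1$ are. By Lemma 2, a congested slot has a service with probability at most $2N^{-100}$.

*Entering.* In a block of $\tau+1$ slots, suppose that each class-1 terminal has $a=1$ in the last slot and in no other. Then the last slot is full. This has probability at least $(4\tau)^{-N_1}\ge N^{-2N}$, independently over disjoint blocks. So any $H=N^{3N}$ consecutive slots after slot $1$ contain a full slot with probability at least $0.9$.

*Leaving.* Call $s$ an *exit* if it is the first uncongested slot after some full slot $t$. Let $W=2N^2\tau\le2N^5$. Except with probability at most $Ne^{-N^2}$, every class-1 terminal has $a(s)\le W/2$. On this event, a terminal that has gone unserved for $W$ slots is active at $s$. So each inactive terminal was served in $[\max\{t,s-W\},s)$. An exit at $s$ then requires at least $N_1/2$ services in congested slots among the $W$ slots before $s$. A union bound gives
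$$\Pr\{s\text{ is an exit}\}\le Ne^{-N^2}+(2WN^{-100})^{N_1/2}\le2N^{-10N}.$$

For every large $s$, the following therefore hold together with probability at least $1/2$:

- There is a full slot in $[s-N-H,\,s-N)$.
- There is no exit in $[s-N-H,\,s)$.
- No congested slot in $[s-N,s)$ has a service.

They imply $d_0(s)\ge N$. Thus $\langle d_0\rangle\ge N/2$, which contradicts (6). Hence $\rho_{\mathsf b}\ge c_0R$. ∎

### B. Upper Bound

Let $\varepsilon=1/(10\log N)$ and $b=B\varepsilon^{-4}$, where $B$ is a large absolute constant. Set $\psi(0)=0$ and
$$\psi(y)=\frac1{4N^2}\Big(\min\{2,\max\{1,y/b\}\}\Big)^{\log N}\qquad(y>0).$$
Then (12) holds and $\psi\le1/(4N)$. We will show that
$$\langle\Lambda\rangle\le C(1/L+1/N).\tag{13}$$
Call terminal $n$ *fast* if $\tau_n<\sqrt BP_n$, and *slow* otherwise. Let $G_{\mathsf f}$ and $G_{\mathsf s}$ be the sums of $q_n$ over the two groups. In the next two steps, $c$ and $C$ do not depend on $B$.

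*Fast terminals.* For $q\in(\frac1{4N^2},\frac1{4N}]$, choose $y\in(b,2b]$ with $\psi(y)=q$. By (9), $q_n\ge q$ implies $h_n\ge z:=(1-2\varepsilon)yP_n$. By (12), Lemma 4 applies with $q/2$ in place of $q$ and with $x=\sqrt BP_nq/\varepsilon$. Both exponential terms are at most $e^{-c\sqrt B/\varepsilon}$, which is at most $1/N$ for large $B$. Over any finite horizon, the average probability of $q_n\ge q$ is therefore at most
$$C/N+CF(\sqrt BP_nq/\varepsilon)/\varepsilon .$$
Integrate over $q$, using that $\int_0^\infty F$ is the average of $\Lambda$. Summing over $n$ with (8) gives
$$\langle G_{\mathsf f}\rangle\le C/N+C\langle\Lambda\rangle/\sqrt B .$$

*Slow terminals.* By (8), their total arrival rate is at most $\sum_n\tau_n/(BP_n^2)\le1/B$. Consider the bounded potential
$$\Phi=\sum_{i,j\text{ slow}}\min\{q_i,q_j\}.$$
Serving terminal $i$ sets $q_i$ to zero, which reduces $\Phi$ by at least $\sum_j\min\{q_i,q_j\}$. By (10) and symmetry, the expected reduction in a slot is at least
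$$\frac1{32\Lambda}\sum_{i,j\text{ slow}}(q_i+q_j)\min\{q_i,q_j\}\ge\frac{G_{\mathsf s}^2}{32\Lambda}.$$

By Lemma 1, only arrivals can raise an attempt probability. If $Z$ slow terminals receive packets, $\Phi$ rises by at most $2ZG_{\mathsf s}+Z^2/(4N)$. Here $Z$ is independent of the past, $\mathbb EZ\le1/B$ and $\mathbb EZ^2\le2/B$. Since $\Phi$ is bounded,
$$\langle G_{\mathsf s}^2/\Lambda\rangle\le64\langle\Lambda\rangle/B+16/(BN).$$
As $G_{\mathsf s}\le\Lambda/4+G_{\mathsf s}^2/\Lambda$, we get $\langle G_{\mathsf s}\rangle\le(1/4+64/B)\langle\Lambda\rangle+C/N$. Since $\Lambda=1/L+G_{\mathsf f}+G_{\mathsf s}$, the two bounds give (13) for large $B$.

Finally, apply Lemma 7 with
$$m=\lceil\log N\rceil+1,\qquad x_k=2^k/N,\qquad w_k=2b+B2^k\ln N .$$
Its hypotheses hold for large $B$, because $\psi(w_k)=1/(4N)$ and $\ln w_k\le\ln B+C\ln N$. Markov's inequality and (13) give $F(x_k)\le C2^{-k}(1+N/L)$. Hence
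$$J/J^*\le C(1+N/L)(b+m\ln N)\le C(1+N/L)(\log N)^4.\qquad∎$$
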